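\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short derivation of Skeel's condition number for a class of eigenvalue problems that overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kjelgaard Mikkelsen studied the lower triangular matrices with diagonal entries $a+jb$ and the constant $-c$ below the diagonal. For $c>b>0$ he proved that the eigenvectors obtained by substitution grow without bound with the dimension, while Skeel's condition number of the linear systems that define them grows at most logarithmically. This note gives a short, self-contained proof. One telescoping sum yields the eigenvectors, and one differentiation with respect to $b$ yields the condition number. The resulting bound is slightly sharper and holds for all $b,c>0$. For $c\ge b>0$ we obtain the exact value.
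\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $\bm{A}\in\R^{m\times m}$ be a triangular matrix with distinct diagonal entries. Each eigenvector can be found by setting one component of $\bm{v}$ equal to $1$ and solving
\[
\bm{A}\bm{v}=\lambda\bm{v}
\]
for the others by substitution. The numbers produced in this way can be too large for floating point arithmetic. The triangular solvers of Anderson \cite{anderson} and the eigenvector routines of StarNEig \cite{starneig} use scaling to avoid overflow.

Kjelgaard Mikkelsen \cite{mikkelsen} designed a class of test matrices for such software. His main results are a formula for the eigenvectors \cite[Theorem 3.1]{mikkelsen}, which exhibits their growth, and a bound for Skeel's condition number \cite{skeel} of the associated linear systems \cite[Theorem 3.5]{mikkelsen}. His proof is the only earlier one that we know. It solves a more general system by two inductions, determines every entry of the inverse matrix, evaluates two matrix-vector products, and estimates the resulting sum. Higham \cite[Chapter 8]{higham} gives the bound $2n-1$ for every triangular M-matrix system of order $n$ with a nonnegative right-hand side. This does not imply the bound in \cite{mikkelsen}, which is logarithmic in $n$ when the parameters are fixed.

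Our contribution is a proof that uses none of the auxiliary results of \cite{mikkelsen} and computes no entry of the inverse. The observation is that, for this class, the vector in Skeel's formula can be read off from a derivative of the solution. Each component of the solution is a product, so its logarithmic derivative is a sum, and this sum gives the condition number. The tools are standard. The identity $|\bm{B}|=2\operatorname{diag}(\bm{B})-\bm{B}$ for an M-matrix is applied to Skeel's condition number in \cite[Chapter 8]{higham}, and the sensitivity of a solution to parameters in the matrix is the basis of structured condition numbers \cite{structured}.

Section \ref{sec:auxiliary} contains the only lemma needed for the two theorems. Section \ref{sec:main} proves the theorems and, for completeness, the two growth lemmas of \cite{mikkelsen}. Upper triangular matrices are treated in Section \ref{sec:upper}, and Section \ref{sec:conclusion} sums up.

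A small example shows the pattern. The test matrix with diagonal $1,2,3,4$ and the constant $-4$ below the diagonal has the eigenvector $(1,4,10,20)^T$, because
\[
\bm{B}\bm{x}=
\begin{bmatrix} 1&&\\ -4&2&\\ -4&-4&3 \end{bmatrix}
\begin{bmatrix} 4\\ 10\\ 20 \end{bmatrix}
=\begin{bmatrix} 4\\ 4\\ 4 \end{bmatrix}.
\]
Direct calculation gives $|\bm{B}^{-1}||\bm{B}||\bm{x}|=(4,26,236/3)^T$, so Skeel's condition number is $59/15$. On the other hand, $x_3=20$ is the value of $\gamma(\gamma+1)(\gamma+2)/6$ at $\gamma=4$, and at this point
\[
2\gamma\,\frac{d\log x_3}{d\gamma}-1=2\left(\frac44+\frac45+\frac46\right)-1=\frac{59}{15}.
\]
The proof of Theorem \ref{thm:condition} explains why the two numbers agree.

\section{Auxiliary results} \label{sec:auxiliary}

Let $b,c\in\R$ with $b\neq0$, and put $\gamma=c/b$. Define $z_0=1$ and
\begin{equation} \label{equ:z}
z_k=\binom{\gamma+k-1}{k}=\prod_{l=0}^{k-1}\frac{\gamma+l}{l+1},\qquad k\ge1.
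\end{equation}
We need to solve the following system of order $n\ge1$:
\begin{equation} \label{equ:system}
\bm{B}\bm{x}:=
\begin{bmatrix}
b&&&\\
-c&2b&&\\
\vdots&\ddots&\ddots&\\
-c&\dots&-c&nb
\end{bmatrix}
\begin{bmatrix} x_1\\ x_2\\ \vdots\\ x_n \end{bmatrix}
=\begin{bmatrix} c\\ c\\ \vdots\\ c \end{bmatrix}=:\bm{f}.
\end{equation}

\begin{lemma} \label{lem:solution}
If $b\neq0$, then the unique solution of \eqref{equ:system} is $\bm{x}=(z_1,\dots,z_n)^T$.
\end{lemma}

\begin{proof}
By \eqref{equ:z} we have $(l+1)z_{l+1}-lz_l=\gamma z_l$. Summing over $l=0,\dots,k-1$ and multiplying by $b$ gives
\[
kb\,z_k=c\,(1+z_1+\dots+z_{k-1}).
\]
This is row $k$ of \eqref{equ:system}. The solution is unique because $\bm{B}$ is triangular with nonzero diagonal entries.
\end{proof}

The displayed identity is a form of the classical parallel summation formula for binomial coefficients \cite[Section 5.1]{concrete}.

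\section{Main results} \label{sec:main}

Let $a,b,c\in\R$ with $b\ne0$. The test matrix $\bm{A}=[a_{ij}]\in\R^{m\times m}$ of \cite{mikkelsen} and the matrix $\bm{X}=[x_{ij}]\in\R^{m\times m}$ are defined by
\begin{equation} \label{equ:AX}
a_{ij}=\begin{cases} 0& i<j,\\ a+jb& i=j,\\ -c& i>j, \end{cases}
\qquad\qquad
x_{ij}=\begin{cases} 0& i<j,\\ z_{i-j}& i\ge j. \end{cases}
\end{equation}
We first identify the eigenvectors, then describe their growth, and finally determine the condition number.

\begin{theorem}[{\cite[Theorem 3.1]{mikkelsen}}] \label{thm:eigenvectors}
If $b\neq0$, then column $j$ of $\bm{X}$ is an eigenvector of $\bm{A}$ for the eigenvalue $\lambda_j=a+jb$.
\end{theorem}

\begin{proof}
Call this column $\bm{v}$. The first $j$ components of $(\bm{A}-\lambda_j\bm{I})\bm{v}$ vanish, because $v_i=0$ for $i<j$ and $a_{jj}=\lambda_j$. Since $v_j=1$, the other $n=m-j$ components, if any, form the vector $\bm{B}(z_1,\dots,z_n)^T-\bm{f}$. This is zero by Lemma \ref{lem:solution}.
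\end{proof}

The growth is governed by the recurrence
\begin{equation} \label{equ:ratio}
z_k=r_kz_{k-1},\qquad r_k=1+\frac{\gamma-1}{k},\qquad k\ge1.
\end{equation}
The next two lemmas are \cite[Lemmas 3.2 and 3.3]{mikkelsen}, where the first is written in terms of $\alpha=\gamma-1$. Their proofs are condensed versions of the original arguments.

\begin{lemma} \label{lem:asymptotics}
The sequence \eqref{equ:z} behaves as follows.
\begin{enumerate}
\item If $\gamma>1$, then $z_k$ increases strictly to infinity.
\item If $\gamma=1$, then $z_k=1$ for every $k$.
\item If $\gamma<1$ is an integer, then $z_k=0$ for $k\ge1-\gamma$.
\item If $\gamma<1$ is not an integer, then no $z_k$ vanishes, the sequence is eventually strictly monotone, and it tends to $0$ sublinearly, that is, with $z_k/z_{k-1}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $r_k>1$, and expanding the product $r_1\cdots r_k$ gives $z_k\ge(\gamma-1)\sum_{l=1}^k1/l\to\infty$. In the second case $r_k=1$, and in the third $r_{1-\gamma}=0$. In the fourth case $r_k\neq0$, $r_k\to1$, and
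\[
0<r_k\le e^{-(1-\gamma)/k}<1,\qquad k>1-\gamma.
\]
This gives the monotonicity, and $z_k\to0$ because $\sum1/k$ diverges.
\end{proof}

\begin{lemma} \label{lem:growth}
If $\gamma\ge m$, then $x_{ij}\ge2^{i-j}$ for $1\le j\le i\le m$.
\end{lemma}

\begin{proof}
In \eqref{equ:ratio} we have $r_k\ge2$ for $1\le k\le m-1$.
\end{proof}

We come to the conditioning. Absolute values of matrices and vectors, and inequalities between them, are understood componentwise. Skeel's condition number of the system \eqref{equ:system}, with solution $\bm{x}\neq\bm{0}$, is
\[
\kappa_\infty(\bm{B},\bm{f})=\frac{\bigl\|\,|\bm{B}^{-1}||\bm{B}||\bm{x}|\,\bigr\|_\infty}{\|\bm{x}\|_\infty}.
\]

\begin{theorem} \label{thm:condition}
Let $b>0$, $c>0$ and $\gamma=c/b$, and let $\bm{x}$ solve \eqref{equ:system}. Then, for $1\le k\le n$,
\begin{equation} \label{equ:exact}
\bigl(|\bm{B}^{-1}||\bm{B}||\bm{x}|\bigr)_k=s_kx_k,
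\qquad s_k:=1+2\sum_{l=1}^{k-1}\frac{\gamma}{\gamma+l}.
\end{equation}
Consequently,
\begin{equation} \label{equ:bound}
\kappa_\infty(\bm{B},\bm{f})\le s_n\le1+2\gamma\log\left(\frac{\gamma+n-1}{\gamma}\right).
\end{equation}
If $\gamma\ge1$, then $\kappa_\infty(\bm{B},\bm{f})=s_n$.
\end{theorem}

\begin{proof}
Forward substitution with $\bm{B}$ turns a nonnegative right-hand side into a nonnegative solution, so $\bm{B}^{-1}\ge0$. By Lemma \ref{lem:solution}, $x_k=z_k>0$. Moreover, $|\bm{B}|=2b\bm{D}-\bm{B}$, where $\bm{D}=\operatorname{diag}(1,\dots,n)$.

Keep $c$ fixed and let a prime denote differentiation with respect to $b$. From $\bm{B}\bm{x}=\bm{f}$ we get $\bm{D}\bm{x}+\bm{B}\bm{x}'=\bm{0}$, and therefore
\[
|\bm{B}^{-1}||\bm{B}||\bm{x}|=\bm{B}^{-1}(2b\bm{D}-\bm{B})\bm{x}=-2b\bm{x}'-\bm{x}.
\]
Since $-b\gamma'=\gamma$, logarithmic differentiation of the product \eqref{equ:z} gives
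\[
-b\,x_k'=x_k\sum_{l=0}^{k-1}\frac{\gamma}{\gamma+l}.
\]
The term with $l=0$ equals $1$, so these two equations prove \eqref{equ:exact}.

The bounds \eqref{equ:bound} follow from $s_k\le s_n$ and from the comparison, also used in \cite{mikkelsen},
\[
\sum_{l=1}^{n-1}\frac{1}{\gamma+l}\le\int_0^{n-1}\frac{dt}{\gamma+t}=\log\left(\frac{\gamma+n-1}{\gamma}\right).
\]
If $\gamma\ge1$, then $x_k$ is nondecreasing by \eqref{equ:ratio}. Both $x_k$ and $s_kx_k$ are then largest at $k=n$, and $\kappa_\infty(\bm{B},\bm{f})=s_n$.
\end{proof}

Theorem 3.5 of \cite{mikkelsen} assumes $b,c>0$ and $\gamma>1$, and its bound is the right-hand side of \eqref{equ:bound} plus $1$. It is thus contained in Theorem \ref{thm:condition}. In particular, if $b>0$ and $\gamma=m$, then $x_{m1}\ge2^{m-1}$, although each of the systems that define the eigenvectors has condition number at most $1+2m\log2$.

\begin{remark}
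Like its counterpart in \cite{mikkelsen}, Theorem \ref{thm:condition} concerns the system \eqref{equ:system}. Passing to perturbations of $\bm{A}$ costs a factor that depends on $a$, because the diagonal entries of $\bm{B}$ are differences of eigenvalues. Let $b,c>0$ and $|\Delta\bm{A}|\le\epsilon|\bm{A}|$, fix a column $j<m$, and put $\rho_j=1+2|\lambda_j|/b$. Since $|\lambda_{j+k}|+|\lambda_j|\le\rho_jkb$ for $k\ge1$, the induced perturbations satisfy $|\Delta\bm{B}|\le\rho_j\epsilon|\bm{B}|$ and $|\Delta\bm{f}|\le\epsilon\bm{f}$. For fixed $\bm{A}$ and $\epsilon\to0$ we have $\Delta\bm{x}=\bm{B}^{-1}(\Delta\bm{f}-\Delta\bm{B}\,\bm{x})+O(\epsilon^2)$, so \eqref{equ:exact} gives
\[
\frac{|\Delta x_k|}{x_k}\le(1+\rho_js_k)\,\epsilon+O(\epsilon^2),\qquad 1\le k\le m-j.
\]
For $a=0$ the coefficient is at most $1+(2j+1)(2m-2j-1)\le1+m^2$. No bound is uniform in $a$. Indeed, if $a\ge0$ and $\rho_j\epsilon<1$, then multiplying $a_{jj}$ by $1+\epsilon$ and $a_{j+1,j+1}$ by $1-\epsilon$ divides $x_1=c/(\lambda_{j+1}-\lambda_j)$ by $1-\rho_j\epsilon$.
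\end{remark}

\section{Upper triangular problems} \label{sec:upper}

As in \cite[Section 4]{mikkelsen}, let $\bm{J}$ be the permutation matrix, of the appropriate order, that reverses the components of a vector. Then $\bm{J}\bm{A}\bm{J}$ is upper triangular, and the columns of $\bm{J}\bm{X}\bm{J}$ are its eigenvectors. The system \eqref{equ:system} becomes $(\bm{J}\bm{B}\bm{J})(\bm{J}\bm{x})=\bm{J}\bm{f}$. Permutations commute with taking absolute values and preserve the infinity norm. Hence
\[
\kappa_\infty(\bm{J}\bm{B}\bm{J},\bm{J}\bm{f})=\kappa_\infty(\bm{B},\bm{f}),
\]
and the results of Section \ref{sec:main} carry over with the indices reversed.

\section{Conclusion} \label{sec:conclusion}

The two main theorems of \cite{mikkelsen} come from a single identity, namely $kb\,z_k=c\,(z_0+\dots+z_{k-1})$. The identity itself is the eigenvalue equation. For $b,c>0$, its derivative with respect to $b$ evaluates the vector in Skeel's formula. This gives the logarithmic bound and, when $c\ge b$, the exact condition number.

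\end{document}
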